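# Depth Collapse in $L_1$-Regularized Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sigmoidal networks of any depth $L$ and any width, with unrestricted input weights and an $L_1$ bound $V$ on the incoming weights of every later neuron. For smooth activations, including the logistic function, we prove that depth does not change the statistical rate. At every depth the metric entropy is of order $\varepsilon^{-2d/(d+1)}$ and the minimax squared risk is of order $n^{-(d+1)/(2d+1)}$, with no logarithmic factors. The upper bounds hold for every input distribution. We also determine the cost of removing depth. Approximating all such networks within a small $\varepsilon$ by two-layer networks takes an output norm of exact order $V^{1+d(L-2)}\{\log(1/\varepsilon)\}^{2\lfloor d/2\rfloor}$. As a result, one $L_1$-regularized two-layer estimator is nearly minimax at all depths. Both conclusions fail for the hard sigmoid.

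**Index Terms.** Depth separation; Metric entropy; Minimax risk; Neural network; Regularization.

## I. Introduction

The risk of a wide neural network is governed by the size of its weights more than by their number [3]. For two-layer sigmoidal networks this principle is well understood. Building on Barron [2], Li, Gu and Ding [12] showed that an $L_1$ bound $V$ on the output layer gives an excess absolute loss of order $V\sqrt{d\log n/n}$, however many neurons are used. Here $d$ is the input dimension and $n$ is the sample size. The metric entropy of this class is known exactly [1, 22], and it yields the minimax squared risk $n^{-(d+1)/(2d+1)}$.

Regularization thus removes the need to select a width, but the depth must still be chosen. Li, Gu and Ding asked for tight risk bounds for deep networks. They also remarked that extra layers should bring little when the regression function is itself a two-layer network. The harder case is a regression function that is deep. Is it more difficult to learn, and is a deep network needed to learn it?

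We answer both questions for smooth activations in fixed dimension. First, the minimax rate is the same at every depth, and constrained least squares attains it. To our knowledge, the best earlier bound for three or more layers was the $n^{-1/2}$ that follows from Rademacher complexity. Second, every deep network in the class is within $\varepsilon$ of a two-layer network whose norm is polylogarithmic in $1/\varepsilon$. We find the exact power of the logarithm and the exact power of $V$. Third, we identify the smoothness of the activation that is necessary and sufficient for this collapse. The Lipschitz condition of [12] is not enough for either of the first two results.

**Related work on norm-based analysis.** Contraction arguments [3, 7] give entropy bounds of order $\varepsilon^{-2}$ for deep networks. Li and Ding [11] extended the absolute-loss bound of [12] to any depth. They also obtained a nearly parametric squared risk when the input layer is bounded too, which makes all functions in the class uniformly smooth. We leave that layer free, so that the closure of the class contains jumps and a ball of Barron's class. For related deep variation classes, Nakhleh and Nowak [17] note the gap between the exponent $2$ and the two-layer exponent, and prove that depth saturates for univariate ReLU networks.

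**Related work on depth separation.** Three layers can be exponentially more efficient than two as $d$ grows, both in width [5] and in norm [18]. For ReLU networks in fixed dimension, a second hidden layer improves the rate of approximation as a function of the norm budget [25]. In our setting the price of removing depth is exponential in $d$ and $L$, but only polylogarithmic in the accuracy.

## II. Problem Formulation

### A. Model assumption and evaluation

We observe $y_i=f_*(x_i)+\zeta_i$ for $i=1,\dots,n$. The inputs are independent with law $P$ on $\mathbb R^d$, where $d\ge2$. The errors are independent $\mathcal N(0,\tau^2)$ variables, independent of the inputs, with $\tau>0$.

Fix $V\ge1$. Let $\mathcal F_{1,V}$ be the set of all affine functions, and define
$$
\mathcal F_{l+1,V}=\Big\{a_0+\sum_{j=1}^r a_j\sigma(g_j)\ :\ r\ge1,\ g_j\in\mathcal F_{l,V},\ \sum_{j=0}^r|a_j|\le V\Big\}.\tag{1}
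$$
Thus $\mathcal F_{2,V}$ is the class of [12], with no limit on the width or the input weights. For $L\ge2$, the class $\mathcal F_{L,V}$ is convex, symmetric and bounded by $V$.

The risk of $f$ is $\mathcal R(f)=\int(f-f_*)^2\,dP$. A least squares estimator over $\mathcal F$ is a member of $\mathcal F$ whose mean squared training error is within $1/n$ of the infimum.

### B. Notation

We write $\|\cdot\|$ for the $L_2(P)$ norm, $\overline{\mathcal F}$ for closure in this norm, and $N(\varepsilon,\mathcal F,P)$ for the covering number. The empirical norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. The convex hull of $\mathcal F\cup-\mathcal F$ is $\operatorname{aco}\mathcal F$. Throughout,
$$
p=\frac{2d}{d+1},\qquad q=2\lfloor d/2\rfloor .
$$
Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$, and the constants $V_0\ge2$ and $C_0$, may depend on $d$, $L$, $\sigma$ and the density bounds in Assumption 4. Any further dependence is shown by a subscript. The constants $C,c>0$ are absolute unless stated otherwise.

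### C. Assumptions and classical results

**Assumption 1.** The function $\sigma$ is nondecreasing and $K$-Lipschitz for some $K\ge1$, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

**Assumption 2.** The derivative $\sigma'$ exists and is $K$-Lipschitz.

**Assumption 3.** The $d$th weak derivative of $\sigma$ is bounded.

**Assumption 4.** The law $P$ is supported on $[0,1]^d$, where it has a density bounded above and away from zero.

The logistic function, the Gaussian distribution function and the rescaled arctangent satisfy Assumptions 1–3. Under Assumptions 1 and 3, the Landau–Kolmogorov inequality bounds all derivatives up to order $d$, so Assumption 2 holds for a suitable $K$.

**Theorem 2.1** (Two-layer entropy [1, 22]). *Under Assumptions 1 and 4, $\log N(\varepsilon,\mathcal F_{2,1},P)\asymp\varepsilon^{-p}$ as $\varepsilon\to0$.*

### D. Model complexity and generalization error

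Our first result is that the two-layer exponent persists at every depth.

**Theorem 2.2** (Metric entropy of $\mathcal F_{L,V}$). *Under Assumptions 1 and 2, for every $L\ge2$, every law $P$ and every $\varepsilon>0$,*
$$
\log N(\varepsilon,\mathcal F_{L,V},P)\le\Big(\frac{A\sqrt d}{\varepsilon}\Big)^{2d/(d+1)},\qquad A=(CKV)^{2L}.
$$

The proof is in Appendix A. General bounds for convex hulls lose the exponent at the third layer, where the neurons no longer form a finite-dimensional family. We work instead with increments over pairs of points. Among any $N$ points there are about $N/4$ disjoint pairs of which a half-space separates only $O(N^{1-1/d})$. The increment of a deep network is a combination of increments of half-spaces, each multiplied by a factor coming from the upper layers. The usual norm-based bound for that factor is then needed only on the few separated pairs.

## III. Main Results

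### A. Statistical risk bound for the $L_1$ regularized networks in (1)

**Theorem 3.1** (Statistical risk bound). *Under Assumptions 1 and 2, for every $P$ and $f_*\in L_2(P)$, a least squares estimator over $\mathcal F_{L,V}$ satisfies*
$$
\mathbb E\,\mathcal R(\hat f_n)\le C\inf_{f\in\mathcal F_{L,V}}\mathcal R(f)+C\Big\{\frac{d^3A^2(V+\tau)^2}{n}\Big\}^{\frac{d+1}{2d+1}}+\frac{C(V+\tau)^2}{n}.
$$

**Theorem 3.2** (Minimax risk bound). *Under Assumptions 1 and 4, let $L\ge2$ and $V\ge V_0$. Then $\log N(\varepsilon,\mathcal F_{L,V},P)\gtrsim\varepsilon^{-p}$ for small $\varepsilon$, and*
$$
\inf_{\hat f_n}\ \sup_{f_*\in\mathcal F_{L,V}}\mathbb E\,\mathcal R(\hat f_n)\gtrsim_\tau n^{-(d+1)/(2d+1)} .
$$

The proofs are in Appendices B and C. The lower bound is inherited from the two-layer class, and the new content is the upper bound. Together they give the minimax rate at each depth.

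### B. Adaptiveness of two-layer networks to depth

Two classes of equal entropy may contain very different functions. To compare the classes themselves, define
$$
U_{L,V}(\varepsilon)=\inf\Big\{U>0:\ \sup_{f\in\mathcal F_{L,V}}\ \inf_{g\in U\mathcal F_{2,1}}\|f-g\|\le\varepsilon\Big\}.
$$
Since $U\mathcal F_{2,1}=\mathcal F_{2,U}$, this is the output norm that two-layer networks need in order to approximate the whole deep class.

**Theorem 3.3** (Depth collapse). *Under Assumptions 1, 3 and 4, let $L\ge3$. For all $V\ge1$ and $0<\varepsilon\le1/2$,*
$$
U_{L,V}(\varepsilon)\lesssim V^{1+d(L-2)}\,\{\log(V/\varepsilon)\}^{2\lfloor d/2\rfloor}.
$$
*The reverse inequality holds whenever $V\ge V_0$ and $\varepsilon\le V^{-C_0}$.*

The proof is in Appendix D. Once the first layer is replaced by thresholds, the network is constant on the cells of a hyperplane arrangement. It is then exactly a linear combination of indicators of cones, one at each vertex. The coefficients are mixed differences of order at most $d$, and smoothness bounds their sum independently of the width. Each cone has a two-layer approximation of polylogarithmic norm.

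**Corollary 3.4.** *Under Assumptions 1, 3 and 4, let $\hat f_n$ be a least squares estimator over the two-layer class $\mathcal F_{2,U}$ with $U=(\log n)^{d+1}$. For every $L\ge2$ and $V\ge1$, and all sufficiently large $n$,*
$$
\sup_{f_*\in\mathcal F_{L,V}}\mathbb E\,\mathcal R(\hat f_n)\lesssim_\tau(\log n)^{2d+2}\,n^{-(d+1)/(2d+1)} .
$$

The proof is in Appendix E. The estimator uses neither $L$ nor $V$. No procedure, deep or otherwise, improves on its worst-case risk by more than a power of $\log n$.

### C. The role of smoothness

The hard sigmoid is $\min\{\max(z,0),1\}$, and the softsign is $\{1+z/(1+|z|)\}/2$.

**Proposition 3.5.** *Suppose that Assumptions 1 and 4 hold.*

1. *The bound $U_{3,V}(\varepsilon)=O(\log^q(1/\varepsilon))$ holds for every fixed $V$ if and only if the $d$th weak derivative of $\sigma$ is locally bounded.*
2. *Let $V\ge2$. For the hard sigmoid, and for the softsign when $d\ge3$, there is $c=c(d)>0$ such that $U_{3,V}(\varepsilon)\ge\varepsilon^{-c}$ for small $\varepsilon$.*
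3. *For the hard sigmoid, the minimax risk over $\mathcal F_{3,V}$ is $\gtrsim_\tau n^{-\frac12-\frac1{2(d^2+d+1)}}$.*

The proof is in Appendix F. The rate in part 3 is polynomially slower than the two-layer rate $n^{-\frac12-\frac1{2(2d+1)}}$. The softsign is an intermediate case, since it satisfies Assumption 2. For $d\ge3$ its deep networks are polynomially expensive to flatten, yet they are learned at the two-layer rate.

## IV. Conclusion and Further Remarks

For smooth sigmoids under $L_1$ regularization, depth affects the constant in the minimax risk but not the rate, and it can be removed at a polylogarithmic cost in norm. Two problems remain open. The first is the optimal dependence of the entropy on $V$ and $L$, which would matter when depth grows with $n$. The second is the least smoothness that preserves the two-layer rate. By our results, it lies between a Lipschitz activation and a Lipschitz derivative.

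## Appendix

Let $\mathcal H$ be the set of functions $\mathbf 1\{w^\top x+b>0\}$, which includes the constant $1$. Put $\mathcal G_2=V\operatorname{aco}\mathcal H$, and define $\mathcal G_3,\mathcal G_4,\dots$ by the recursion (1).

The function $\sigma$ is the uniform limit of $m^{-1}\sum_{i=1}^{m-1}\mathbf 1\{\sigma>i/m\}$, and each summand is a threshold function. Since $\sigma$ is Lipschitz, $\mathcal F_{l,V}$ lies in the uniform closure of $\mathcal G_l$. Under Assumption 4, steep sigmoids converge to thresholds in $L_2(P)$, so $\overline{\mathcal F}_{l,V}=\overline{\mathcal G}_l$.

### A. Proof of Theorem 2.2

A finite set is *$\varepsilon$-shattered* by $\mathcal F$ if there are levels $s_x$ such that, for any signs $\eta_x$, some $f\in\mathcal F$ satisfies $\eta_x(f(x)-s_x)\ge\varepsilon$ on the whole set. Besides the standard Gaussian comparison and concentration inequalities [10], we use three results.

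- **Packing** [8]. Suppose that a family of $\{0,1\}$-valued functions has VC dimension at most $d$, and pairwise $L_1(Q)$ distances greater than $\delta\le1$ for a probability measure $Q$. Then its size is at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$. The last bound also holds trivially for $1<\delta\le30$.
- **Gaussian correlation** [20]. The standard Gaussian measure $\gamma$ satisfies $\gamma(E\cap E')\ge\gamma(E)\gamma(E')$ for closed symmetric convex sets $E,E'$.
- **Shattering controls entropy** [21]. Let $1\le p\le2$. If, for all $\varepsilon>0$, every $\varepsilon$-shattered set has at most $(a/\varepsilon)^p$ points, then $\log N(\varepsilon,\mathcal F,P)\le(Ca/\varepsilon)^p$ for all $P$ and $\varepsilon$.

It suffices to bound the size of the sets shattered by $\mathcal G_L$.

*Step 1: factoring the increments.* For a pair $e=(x,x')$, write $\Delta f(e)=f(x)-f(x')$. Let
$$
Q(s,t)=\int_0^1\sigma'(s+u(t-s))\,du .
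$$
Then $\sigma(s)-\sigma(t)=Q(s,t)(s-t)$. Also $|Q|\le K$, and $Q$ is $K$-Lipschitz in each argument. Let $\mathcal M$ consist of the functions
$$
M(e)=\prod_{l=2}^{L-1}Q\big(g_l(x),g_l(x')\big),\qquad g_l\in\mathcal G_l,
$$
where an empty product equals $1$. Induction on the depth gives
$$
\Delta f\in V^{L-1}\operatorname{aco}\{M\,\Delta h:\ M\in\mathcal M,\ h\in\mathcal H\}\qquad\text{for all }f\in\mathcal G_L .\tag{2}
$$

*Step 2: a norm-based bound for the factors.*

**Lemma A.1.** *Fix pairs $e_1,\dots,e_k$ and a vector $u\in[-2,2]^k$ with at most $m$ nonzero entries. Put $|\xi|_u=\sup_{M\in\mathcal M}|\sum_i\xi_iu_iM(e_i)|$. If $\xi$ is standard Gaussian and $B=(CK^2V)^L$, then for $t>0$,*
$$
\mathbb P\big\{|\xi|_u>2B\sqrt m\,(\sqrt d+t)\big\}\le e^{-t^2/2}.
$$

*Proof.* We may take $m$ to be the size of the support of $u$. For $T\subset\mathbb R^m$, let $\Gamma(T)=\mathbb E\sup_{z\in T}|\xi^\top z|$. Then
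$$
\Gamma(T)\le2\,\mathbb E\sup_{z\in T}\xi^\top z+\inf_{z\in T}\|z\|_2.\tag{3}
$$
On any $m$ points, Dudley's bound for VC classes gives $\Gamma(\mathcal G_2)\le CV\sqrt{dm}$. The Sudakov–Fernique inequality and (3) give $\Gamma(\mathcal G_{l+1})\le2V\{\sqrt m+K\Gamma(\mathcal G_l)\}$. Hence $\Gamma(\mathcal G_l)\le(CKV)^{l-1}\sqrt{dm}$.

The value $M(e)$ is a function of the $2(L-2)$ numbers $g_l(x),g_l(x')$, with Euclidean Lipschitz constant at most $K^{L-2}\sqrt{2L}$. On $m$ pairs, the increments of the process $\sum_i\xi_iM(e_i)$ are therefore dominated by those of
$$
K^{L-2}\sqrt{2L}\,\sum_{l,i}\{\xi_{li}\,g_l(x_i)+\xi'_{li}\,g_l(x_i')\},
$$
where the coefficients are independent standard Gaussians. Another use of Sudakov–Fernique and (3) gives $\Gamma(\mathcal M)\le B\sqrt{dm}$.

By the contraction principle, $\mathbb E|\xi|_u\le2B\sqrt{dm}$. Since $|M|\le B$, the seminorm $|\cdot|_u$ is $2B\sqrt m$-Lipschitz. Gaussian concentration completes the proof. ∎

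*Step 3: choosing the pairs.* Fix $N\ge2$ points. On these points, every $h\in\mathcal H$ agrees with $h_+$ or $1-h_+$, where $h_+$ is a half-space whose last weight equals one. Both this family of half-spaces and its dual consist of the positivity sets of a $d$-dimensional affine space of functions. Both therefore have VC dimension at most $d$. We restrict attention to this family, which changes $\Delta h$ only by a sign.

For $j\ge0$, let $\mathcal H_j$ be a maximal subfamily whose normalized Hamming distances on the $N$ points exceed $30\cdot2^{-j}N^{-1/d}$. The packing bound gives $|\mathcal H_j|\le2^{jd}N$. We stop at a level at which all traces on the points occur. For $j\ge1$, assign to each $h\in\mathcal H_j$ a nearest member $\pi h\in\mathcal H_{j-1}$.

We choose $k=\lceil N/4\rceil$ disjoint pairs by the reweighting method of [4], whose use in discrepancy theory goes back to [16]. Give each $h\in\mathcal H_0$ weight one, and double its weight whenever it separates a chosen pair. At each step more than $N/2$ points are unused. By the packing bound for the dual family, two of them are separated by at most a fraction $60N^{-1/d}$ of the current weight. Choose these two as the next pair.

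The final total weight is at most $N(1+60N^{-1/d})^k$. Since $d\ge2$, each $h\in\mathcal H_0$ separates at most $\log_2N+CN^{1-1/d}\le C'N^{1-1/d}$ pairs.

Call the vectors $\Delta h\in\mathbb R^k$ with $h\in\mathcal H_0$ the *links* of level $0$. Call $\Delta h-\Delta\pi h$ with $h\in\mathcal H_j$ the links of level $j$. Level $j$ has at most $2^{jd}N$ links. Each lies in $[-2,2]^k$ and has at most
$$
m_j=C2^{-j}N^{1-1/d}
$$
nonzero entries. Every $\Delta h$ is a sum of one link from each level.

*Step 4: one vector that is small on all links.* We combine the chaining of [15] with the Gaussian measure method of [6]. For a link $u$ of level $j$, let
$$
E_u=\Big\{\xi\in\mathbb R^k:\ |\xi|_u\le2B\sqrt{dm_j}\,\big(1+\sqrt{6(j+1)}\big)\Big\}.
$$
This set is closed, symmetric and convex. By Lemma A.1, $\gamma(E_u)\ge1-e^{-3d(j+1)}$. Gaussian correlation gives
$$
\gamma\Big(\bigcap_uE_u\Big)\ge\exp\Big(-2N\sum_{j\ge0}2^{jd}e^{-3d(j+1)}\Big)\ge e^{-N/5}.
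$$
On the other hand, the volume of the $\ell_1$ ball gives
$$
\gamma\{\|\xi\|_1\le k/10\}\le\frac{(k/5)^k}{k!\,(2\pi)^{k/2}}\le e^{-k}\le e^{-N/4}.
$$
Hence some $\xi$ with $\|\xi\|_1>N/40$ lies in every $E_u$. Summing over the levels and using (2), we obtain
$$
\sup_{f\in\mathcal G_L}\Big|\sum_{i=1}^k\xi_i\Delta f(e_i)\Big|\le CV^{L-1}B\sqrt d\;N^{\frac12-\frac1{2d}} .\tag{4}
$$

Suppose now that the points are $\varepsilon$-shattered. Give the two ends of $e_i$ the signs of $\xi_i$ and $-\xi_i$. Let $f^+$ realize this pattern and let $f^-$ realize its opposite. Then
$$
\sum_i\xi_i\,\Delta(f^+-f^-)(e_i)\ge4\varepsilon\|\xi\|_1\ge\varepsilon N/10 .
$$
Comparison with (4) gives $N\le\{(CKV)^{2L}\sqrt d/\varepsilon\}^p$. This also holds for $N=1$, since shattering one point requires $\varepsilon\le V$. The theorem follows from [21]. ∎

### B. Proof of Theorem 3.1

We use the following standard estimate, with a proof along the lines of [13].

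**Lemma A.2.** *Suppose that $\mathcal F$ is bounded by $U\ge1$, and that $\log N(\varepsilon,\mathcal F,Q)\le(a/\varepsilon)^p$ for all laws $Q$ and all $\varepsilon>0$. Then a least squares estimator over $\mathcal F$ satisfies*
$$
\mathbb E\,\mathcal R(\hat f_n)\le C\inf_{f\in\mathcal F}\mathcal R(f)+C\Big\{\frac{d^2(U+\tau)^2a^p}{n}\Big\}^{\frac2{2+p}}+\frac{C(U+\tau)^2}{n}.
$$

*Proof.* Let $T\subset\mathbb R^n$ contain $0$ and satisfy this entropy bound in $\|\cdot\|_n$. Let $\xi$ be a standard Gaussian or Rademacher vector. By Dudley's inequality, with probability at least $1-2e^{-u^2}$,
$$
\sup_{t\in T,\ \|t\|_n\le\delta}\langle\xi,t\rangle_n\le Cn^{-1/2}\big(d\,a^{p/2}\delta^{1-p/2}+u\delta\big).
$$
Summing over dyadic shells in $\|t\|_n$ gives, for $s>0$,
$$
\mathbb E\sup_{t\in T}\{s\langle\xi,t\rangle_n-\|t\|_n^2\}\le C(d^2s^2a^p/n)^{2/(2+p)}+Cs^2/n.\tag{5}
$$

Fix $f_0\in\mathcal F$ and put $\hat g=\hat f_n-f_0$. Comparing the training errors of $\hat f_n$ and $f_0$ gives
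$$
\|\hat g\|_n^2\le8\|f_0-f_*\|_n^2+\{8\langle\zeta,\hat g\rangle_n-\|\hat g\|_n^2\}+4/n .
$$
We bound the term in braces by (5) with $s=8\tau$.

Next, symmetrization over $g\in\mathcal F-f_0$ gives
$$
\mathbb E\sup_g\{\|g\|^2-2\|g\|_n^2\}\le\mathbb E\sup_g\{3\langle\xi,g^2\rangle_n-\|g\|_n^2\}.
$$
The quantity $t=g^2/(2U)$ is $2$-Lipschitz in $g$ and satisfies $|t|\le|g|$. So (5) applies with $s=6U$ and with $2a$ in place of $a$. We conclude using $\mathcal R(\hat f_n)\le2\|\hat g\|^2+2\mathcal R(f_0)$. ∎

Theorem 3.1 follows with $U=V$ and $a=A\sqrt d$, because $a^p\le A^2d$ and $2/(2+p)=(d+1)/(2d+1)$. ∎

### C. Proof of Theorem 3.2

From here on, Assumption 4 holds, and $C,c$ may depend on the same quantities as $\lesssim$. Write $\mathcal B=\overline{\mathcal F}_{2,1}=\overline{\operatorname{aco}}\,\mathcal H$. If a continuous function $g$ has supremum norm and total variation at most $M$ on the range of $w^\top x+b$, then $g(w^\top x+b)\in2M\mathcal B$.

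**Lemma A.3.** *There is $c_1\in(0,1]$, depending only on $\sigma$, with the following property. Let $V\ge V_0$, $l\ge2$ and $0<a\le1$, and let $\chi$ be $\{0,1\}$-valued. If $a\chi\in\frac12\overline{\mathcal F}_{l,V}$, then $c_1Va\chi\in\frac12\overline{\mathcal F}_{l+1,V}$.*

*Proof.* Choose $b$ with $\sigma'(b)>0$. By monotonicity, there is $c_1>0$ such that $\sigma(b+a)-\sigma(b)\ge4c_1a$ for all $a\in[0,1]$. If $V\ge2|b|$, convexity gives $b+a\chi\in\overline{\mathcal F}_{l,V}$. Hence
$$
\tfrac V4\{\sigma(b+a)-\sigma(b)\}\chi=\tfrac V4\{\sigma(b+a\chi)-\sigma(b)\}\in\tfrac12\overline{\mathcal F}_{l+1,V}.
$$
Scaling down proves the claim. ∎

Applying the lemma repeatedly to $\chi\in\mathcal H$ shows that $c\mathcal B\subset\overline{\mathcal F}_{L,V}$.

We next recall the Sobolev embedding of [14]. For $g\in C_c^\infty((0,1)^d)$, Fourier inversion in polar coordinates gives
$$
g(x)=\int_{S^{d-1}}\{g_\theta(\theta^\top x)-g_\theta(0)\}\,d\theta,\qquad g_\theta(z)=c\int_{\mathbb R}\hat g(s\theta)|s|^{d-1}e^{\mathrm isz}\,ds .
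$$
The integrand lies in $C\|g_\theta'\|_{L_2(\mathbb R)}\mathcal B$. By Cauchy–Schwarz and Plancherel, $g\in C\|g\|_{H^{(d+1)/2}}\mathcal B$.

Take $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]^d$. Put $\varphi_i(x)=\varphi(Jx-i)$ for $i\in\{0,\dots,J-1\}^d$. For every choice of signs, the embedding gives
$$
\sum_i\pm\varphi_i\in CJ^{(d+1)/2}\mathcal B.\tag{6}
$$

We use Assouad's lemma [23, Theorem 2.12] in the following form. Suppose that $\overline{\mathcal F}$ contains all sums $\sum_{i=1}^k\pm\phi_i$, where
$$
\|\phi_i\|\lesssim\rho,\qquad\Big\|\sum_ic_i\phi_i\Big\|^2\gtrsim\rho^2\sum_ic_i^2\quad\text{for all real }c_i.\tag{7}
$$
If $n\rho^2\lesssim1$, the minimax risk is $\gtrsim_\tau k\rho^2$. Taking the closure is harmless, because these finitely many functions can be approximated arbitrarily well from $\mathcal F$.

By (6), we may take $\phi_i=cJ^{-(d+1)/2}\varphi_i$, so that $k=J^d$ and $\rho^2=J^{-2d-1}$. The choice $J\asymp n^{1/(2d+1)}$ proves the risk bound. The Varshamov–Gilbert bound [23] provides $e^{cJ^d}$ of these sums at mutual distances $\gtrsim J^{-(d+1)/2}$, which proves the entropy bound. ∎

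### D. Proof of Theorem 3.3

The upper bound rests on two lemmas. The cone decomposition in the first is classical [9, 24], and we include its proof. What we need beyond it is the bound on the coefficients.

**Lemma A.4.** *Let $\mathcal C$ be the set of indicators of intersections of $d$ open half-spaces. Then $\mathcal F_{L,V}\subset CV^{1+d(L-2)}\,\overline{\operatorname{aco}}\,\mathcal C$.*

*Proof.* It suffices to treat $f\in\mathcal G_L$. Write $f=\Phi(h_1,\dots,h_r)$, where $h_j=\mathbf 1\{\ell_j>0\}$ with $\ell_j$ affine, and where $\Phi:[0,1]^r\to\mathbb R$ consists of the layers above the first. Mollifying $\sigma$ changes $f$ arbitrarily little and preserves the derivative bounds, so we may assume that $\Phi$ is smooth. Put
$$
S_k(\Phi)=\sum_{j_1,\dots,j_k}\ \sup_{[0,1]^r}|\partial_{j_1}\cdots\partial_{j_k}\Phi| .
$$
At every depth, $S_0\le V$. At depth two, $S_1\le V$ and $S_k=0$ for $k\ge2$. For $1\le k\le d$, Faà di Bruno's formula gives
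$$
S_k(\sigma\circ\Phi)\le C\sum_\pi\prod_{I\in\pi}S_{|I|}(\Phi),
$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. By induction on the depth,
$$
S_k(\Phi)\lesssim V^{1+k(L-2)},\qquad0\le k\le d.\tag{8}
$$

Add the functions $\ell_{r+i}(x)=x_i+1$ for $i\le d$, and put $F=f\prod_{i\le d}h_{r+i}$. Then $F=f$ on the cube. After an arbitrarily small perturbation, any $d$ of the hyperplanes meet in exactly one point, and no $d+1$ of them meet. Choose a generic linear *height* function close to $\sum_ix_i$.

For a set $I$ of $d$ indices, let $v_I$ be the common point of their hyperplanes. The height equals a constant plus $\sum_{j\in I}c_{I,j}\ell_j$, with all $c_{I,j}\ne0$. Define the *upward cone*
$$
C_I=\{x:\ c_{I,j}\ell_j(x)>0\text{ for all }j\in I\}.
$$
The intersection of the $d$ added half-spaces is one of these cones.

For a function $G$ that is constant on the cells of the arrangement, define $D_IG$ as the sum of its values on the $2^d$ cells around $v_I$, weighted by $\prod_{j\in I}\operatorname{sign}(c_{I,j}\ell_j)$. Then $D_I\mathbf 1_{C_I}=1$. For $I'\ne I$ we have $D_I\mathbf 1_{C_{I'}}=0$, because $\mathbf 1_{C_{I'}}$ does not depend on the sign of $\ell_j$ for $j\in I\setminus I'$. Therefore
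$$
G=F-\sum_I(D_IF)\,\mathbf 1_{C_I}
$$
satisfies $D_IG=0$ for every $I$.

We claim that $G$ vanishes on every cell. A cell on which $G\ne0$ lies in an upward cone, so the height attains its minimum over the closed cell at a vertex. Among such cells choose one with the lowest minimum, attained at $v_I$. Near $v_I$ this cell coincides with $C_I$, since each of the other $2^d-1$ cells around $v_I$ contains lower points. For the same reason, $G$ vanishes on those other cells. Hence $D_IG\ne0$, a contradiction.

Finally, $D_IF$ is either zero or, up to sign, a mixed difference of $\Phi$ in the variables indexed by $I\cap\{1,\dots,r\}$. It is bounded by the supremum of the corresponding mixed derivative. Each such index set arises from at most $2^d$ sets $I$. Thus $\sum_I|D_IF|\le2^d\sum_{k\le d}S_k(\Phi)$, and (8) completes the proof. ∎

**Lemma A.5.** *For $T\ge3$, every member of $\mathcal C$ is within $CT^{-1/2}$ of $C(\log T)^q\mathcal B$.*

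*Proof.* Almost everywhere, the function equals $\prod_j(1+\operatorname{sign}z_j)/2$, where the $z_j$ are affine in $x$ with unit gradients. Remove the factors that are constant on the cube. Each remaining $z_j$ is bounded by $\sqrt d$ and has a density bounded by $C$. Put
$$
s_T(z)=\frac2\pi\int_{1/T}^T\frac{z}{t^2+z^2}\,dt .
$$
Then $|s_T|\le1$ and $|s_T(z)-\operatorname{sign}z|\le\min\{1,\ 1/(T|z|)+|z|/T\}$. Replacing every sign by $s_T$ therefore costs at most $CT^{-1/2}$ in $L_2(P)$. After expanding the product, it remains to show that
$$
\prod_{j=1}^ks_T(z_j)\in C(\log T)^{2\lfloor k/2\rfloor}\mathcal B,\qquad1\le k\le d.\tag{9}
$$

Let $\omega$ be uniform on the probability simplex in $\mathbb R^k$. Feynman's identity states that $\prod_jA_j^{-1}=\mathbb E(\sum_j\omega_jA_j)^{-k}$ for $A_1,\dots,A_k$ in the upper half-plane. Apply it with $A_j=\mathrm i+\eta_jz_j/t_j$, where the $\eta_j$ are independent random signs. Since $\mathbb E\{\eta/(\mathrm i+\eta z)\}=z/(1+z^2)$, we obtain
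$$
\prod_{j=1}^ks_T(z_j)=\Big(\frac2\pi\Big)^k\,\mathbb E\Big[\eta_1\cdots\eta_k\int_{[1/T,T]^k}g\Big(\sum_j\frac{\eta_j\omega_jz_j}{t_j}\Big)\prod_j\frac{dt_j}{t_j}\Big],
$$
where $g(u)=\operatorname{Re}\,(u+\mathrm i)^{-k}$. The function $g$ has finite total variation, and its argument is affine in $x$. The measure $\prod_jdt_j/t_j$ has mass $(2\log T)^k$. This proves (9) for even $k$.

For odd $k$, the function $g$ is odd, so $G(u)=\int_0^ug(v)\,dv/v$ has finite total variation. Substitute $t_j=t\lambda_j$ with $\lambda_1=1$. For fixed $\lambda$, the variable $t$ ranges over an interval $[\alpha,\beta]$, and
$$
\int_\alpha^\beta g(z/t)\,\frac{dt}t=G(z/\alpha)-G(z/\beta),\qquad z=\sum_j\frac{\eta_j\omega_jz_j}{\lambda_j}.
$$
This function of $x$ lies in $C\mathcal B$, uniformly in $\alpha$ and $\beta$. The remaining variables range over $[T^{-2},T^2]^{k-1}$, which has mass $(4\log T)^{k-1}$. This proves (9) for odd $k$. ∎

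The upper bound in Theorem 3.3 follows from the two lemmas with $T=(CV^{1+d(L-2)}/\varepsilon)^2$.

For the lower bound, divide the cube into $(N+1)^d$ equal cells. For $f$ constant on each cell, let $D_vf$ be the alternating sum of its values on the $2^d$ cells around an interior vertex $v$. The test function below is a sum over dyadic shapes, in the spirit of Roth [19].

**Lemma A.6.** *Suppose that $|D_vf|\ge\beta$ at all $N^d$ interior vertices. For every $g\in U\mathcal B$ and every integer $m\ge C\log(2N)$,*
$$
U\ge cN^d\big(\beta m^q-2^{Cm}\|f-g\|\big).
$$

*Proof.* Let $\psi$ be smooth, odd and supported in $[-1,1]$, with $\int_0^1\psi=1$. For $l\in\mathbb Z^d$, put $\mu_l(z)=\prod_j2^{l_j}\psi(2^{l_j}z_j)$. Let $\Lambda$ be the set of $l$ with $2jm\le l_j<(2j+1)m$ for all $j$. If $d$ is odd, require also that $l_1=2m$. In both cases $|\Lambda|=m^q$. Define
$$
W(x)=\sum_v\operatorname{sign}(D_vf)\sum_{l\in\Lambda}\mu_l(x-v).
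$$
Each $\mu_l(\cdot-v)$ is supported in the cells around $v$, and its integral against $f$ is $D_vf$. Hence $\int Wf\,dx\ge N^d\beta m^q$. Also $\|W\|_{L_2(dx)}\le N^d2^{Cm}$. It therefore suffices to prove that $|\int Wh\,dx|\le C$ for every $h\in\mathcal H$. Since $\int W\,dx=0$, we may take $h=\mathbf 1\{\theta^\top x>b\}$ with $\theta\ne0$.

For given $v$ and $l$, put
$$
\alpha_j=2^{-l_j}\theta_j,\qquad\alpha_*=\max_j|\alpha_j|,\qquad\rho_l=\prod_j\frac{|\alpha_j|}{\alpha_*},\qquad b_v=b-\theta^\top v .
$$
Up to sign, the corresponding term of $\int Wh\,dx$ is
$$
I_{v,l}=\int\mathbf 1\{\alpha^\top z>b_v\}\prod_j\psi(z_j)\,dz .
$$
It vanishes unless $|b_v|\le d\alpha_*$. Let $j_*$ attain $\alpha_*$, and let $\Psi(t)=\int_t^\infty\psi$, which has compact support. Integrating out $z_{j_*}$ and integrating by parts once in every other variable gives
$$
I_{v,l}=\pm\rho_l\int\Psi^{(d-1)}\Big(\frac{b_v-\sum_{j\ne j_*}\alpha_jz_j}{\alpha_*}\Big)\prod_{j\ne j_*}\Psi(z_j)\,dz_j .
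$$
Thus $|I_{v,l}|\le C\rho_l$. If $d$ is even, the substitution $z\to-z$ shows that $I_{v,l}=0$ at $b_v=0$. Differentiating in $b_v$ then gives $|I_{v,l}|\le C\rho_l|b_v|/\alpha_*$.

We first show that $\sum_l|I_{v,l}|\le C$ for each $v$. Group the terms by $j_*$. The sum of $\rho_l$ over the differences $(l_j-l_{j_*})_{j\ne j_*}$ is bounded by a product of geometric series with terms at most one, and hence by $2^{d-1}$. For odd $d$, these differences determine $l$. For even $d$, it remains to sum $(|b_v|/\alpha_*)\mathbf 1\{|b_v|\le d\alpha_*\}$ over $l_{j_*}$, which gives at most $2d$.

We now sum over $v$. The terms with $\rho_l\le2^{-m/2}$ contribute at most $CN^dm^d2^{-m/2}\le C$ in total. If $\rho_l>2^{-m/2}$, then $|\alpha_j|\ge2^{-m/2}\alpha_*$ for all $j$. By the definition of $\Lambda$,
$$
|\theta_{j+1}|\ge2^{m/2}|\theta_j|\quad(j<d),\qquad\alpha_*\le2^{-m}|\theta_1| .
$$
By the second inequality, $I_{v,l}\ne0$ forces $|b-\theta^\top v|\le d2^{-m}|\theta_1|$. By the first, distinct vertices satisfy $|\theta^\top(v-v')|\ge|\theta_1|/(2N+2)$, as one sees from the last coordinate in which they differ. So all nonzero terms with $\rho_l>2^{-m/2}$ belong to a single vertex, and they contribute at most $C$. ∎

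Let $\chi_N:[0,1]\to\{0,1\}$ start at $0$ and switch value at each point $i/(N+1)$, $1\le i\le N$. Then $\chi_N(x_j)\in N\mathcal B$.

Take $N=\lfloor V^{L-2}\rfloor$, so that $\frac12V^{3-L}\chi_N(x_j)\in\frac12\overline{\mathcal F}_{2,V}$. Apply Lemma A.3 $L-3$ times and average over $j$. This gives
$$
t\sum_{j=1}^d\chi_N(x_j)\in\tfrac12\overline{\mathcal F}_{L-1,V},\qquad t=\frac{c_1^{L-3}}{2d}.
$$
Write $\Delta_t^d\sigma(b)=\sum_{i=0}^d(-1)^{d-i}\binom di\sigma(b+it)$. This is nonzero for some $b$. Otherwise $\sigma(it)$ would be a bounded nonconstant polynomial in $i\in\mathbb Z$. Neither $t$ nor $b$ depends on $V$, so we may assume $V_0\ge2|b|$. Then
$$
f=V\sigma\Big(b+t\sum_j\chi_N(x_j)\Big)\in\overline{\mathcal F}_{L,V},
$$
and $|D_vf|=V|\Delta_t^d\sigma(b)|\gtrsim V$ at every interior vertex.

Apply Lemma A.6 with $m=\lfloor c\log(1/\varepsilon)\rfloor$ for a small $c$. When $\varepsilon\le V^{-C_0}$, this $m$ is admissible and $2^{Cm}\varepsilon\le\sqrt\varepsilon\le\beta/2$. Hence $U_{L,V}(\varepsilon)\gtrsim VN^d\log^q(1/\varepsilon)$, which is the claimed lower bound. ∎

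### E. Proof of Corollary 3.4

Since $q\le d$, Theorem 3.3 shows that for large $n$ every $f_*\in\mathcal F_{L,V}$ is within $1/n$ of $\mathcal F_{2,U}$. For $L=2$ this is immediate. By Theorem 2.2 and scaling, Lemma A.2 applies to $\mathcal F_{2,U}=U\mathcal F_{2,1}$ with $a\lesssim U$. The resulting risk is $\lesssim_\tau U^2n^{-2/(2+p)}$. ∎

### F. Proof of Proposition 3.5

*Part 1.* In Lemma A.4, all arguments of $\sigma$ in the upper layers lie in $[-V,V]$. A locally bounded $d$th derivative therefore gives the upper bound, with a constant depending on $V$.

For the converse, let $t=1/(dN)$ and $|b|\le V-1$. Then $\sigma(b+t\sum_j\chi_N(x_j))\in\overline{\mathcal F}_{3,V}$, and Lemma A.6 gives
$$
\liminf_{\varepsilon\to0}\frac{U_{3,V}(\varepsilon)}{\log^q(1/\varepsilon)}\gtrsim t^{-d}|\Delta_t^d\sigma(b)| .
$$
If the left side is finite, the functions $t^{-d}\Delta_t^d\sigma$ are uniformly bounded on $[1-V,V-1]$. As $N\to\infty$, they converge to $\sigma^{(d)}$ in the sense of distributions. Hence $\sigma^{(d)}$ is bounded on the interior of this interval, and $V$ is arbitrary.

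*Part 2.* Use the same function with $b=-(d-1)t$. For the hard sigmoid, $\Delta_t^d\sigma(b)=t$. For the softsign,
$$
\frac z{1+|z|}=z+z^2-2\max(z,0)^2+O(|z|^3),
$$
so $|\Delta_t^d\sigma(b)|\asymp t^2$ for small $t$ when $d\ge3$. In both cases $N^d\beta\gtrsim N$. Lemma A.6 with $m=\lceil C\log(2N)\rceil$ gives $U_{3,V}(\varepsilon)\gtrsim N$ for large $N$ and $\varepsilon\le N^{-C'}$, where the exponent $C'$ depends only on $d$. Take $N=\lfloor\varepsilon^{-1/C'}\rfloor$.

*Part 3.* If $u\in\frac12\mathcal B$ and $|u|\le\eta\le1/2$, the hard sigmoid satisfies
$$
\frac{u^2}{4\eta}=\frac1{2\eta}\int_0^\eta\{\sigma(u-t)+\sigma(-u-t)\}\,dt\in\overline{\mathcal F}_{3,1}.\tag{10}
$$
Put $R=J^{(d+1)/2}$ and $M=\lfloor R/J\rfloor$. Let $g=\sum_i\pm\varphi_i$ be as in (6), and let $\omega\in4\pi J\{1,\dots,M\}^d$. Both $g$ and $\cos(\omega^\top x)$ are bounded by one and lie in $CR\mathcal B$. Apply (10) to $u=c\{g\pm\cos(\omega^\top x)\}/R$ with $\eta=2c/R$, and subtract. This gives
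$$
c'R^{-1}g(x)\cos(\omega^\top x)\in\overline{\mathcal F}_{3,1}.
$$

Now average over $\omega$, choosing the signs in $g$ separately for each $\omega$. It follows that $\overline{\mathcal F}_{3,1}$ contains all signed sums of the $k=(JM)^d$ functions
$$
\phi_{i,\omega}(x)=c'R^{-1}M^{-d}\varphi_i(x)\cos(\omega^\top x).
$$
Each $\varphi_i$ equals one on a cube of side $1/(2J)$, and the cosines are orthogonal on that cube. So (7) holds with
$$
\rho^2=R^{-2}M^{-2d}J^{-d}\asymp J^{-(d^2+d+1)},\qquad k\rho^2\asymp J^{-(d^2+d+2)/2}.
$$
Assouad's lemma with $J\asymp n^{1/(d^2+d+1)}$ gives the stated rate. ∎
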